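# Bounding the variance of priority sampling with one pointwise inequality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a set of items with non-negative weights, say files and their sizes, whose total is to be estimated from a priority sample of $k$ items. Alon, Duffield, Lund and Thorup (PODS'05) proved that for $k\ge2$ the relative standard deviation is $O(1/\sqrt k)$, whatever the weights. Szegedy (STOC'06) obtained the sharp bound $1/\sqrt{k-1}$. The simplest earlier proof known to us is that of Daliri et al. (SOSA'24).

We give a simpler proof of the sharp bound. For $k\ge2$, the estimates of the individual weights are known to be unbiased and uncorrelated, and we reprove this in one paragraph. The bound then follows by taking the expectation of one inequality that holds for every outcome. No tail bound, conditional variance, or bound on the expected threshold is needed.

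We also give a short proof of Szegedy's stronger theorem: for $k\ge2$, priority sampling has no more variance than threshold sampling with $k-1$ expected samples. The analysis of Daliri et al. did not recover this result.

**Keywords:** Priority Sampling, Subset Sums, Variance

## 1. INTRODUCTION

Priority sampling estimates a sum of weights from a fixed number of items, and it remains accurate when a few weights dominate the sum. We trace this accuracy to a simple fact: *the amount by which one sampled item is overestimated never exceeds the estimate of another sampled item.* This lets us bound the square of an estimate by products of distinct estimates, and the expectations of such products are known exactly.

### 1.1 Priority Sampling

The scheme is that of Duffield, Lund and Thorup [3]. Let $I$ be a set of $n$ items with weights $w_i\ge0$ and total $W>0$. In the setting of Alon et al. [1], $I$ is any subset of a table, chosen without looking at the random numbers below.

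Item $i$ gets the *priority* $q_i=w_i/\alpha_i$, where the $\alpha_i$ are independent and uniform in $(0,1)$. The *sample* $S$ of size $k$ holds the $k$ items of highest priority, and the *threshold* $\tau$ is the highest priority left out. The estimates are

$$
\widehat w_i=\begin{cases}\max\{w_i,\tau\}&\text{if } i\in S,\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad \widehat W=\sum_{i\in I}\widehat w_i .
$$

If at most $k$ weights are positive, we take $\tau=0$ and all estimates are exact. Otherwise, items of weight zero affect neither $S$ nor $\tau$. We therefore assume throughout that all weights are positive and that $1\le k<n$. Ties have probability zero and are ignored. We write $x_+=\max\{x,0\}$.

### 1.2 How Large an Error?

The *relative error* is $|\widehat W-W|/W$, and the *relative standard deviation* is $\sqrt{\mathsf{Var}[\widehat W]}/W$. Our target is the main theorem of [1], in the sharp form that was conjectured there and first proved by Szegedy [5].

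**THEOREM 1.** *For $k\ge2$, the relative standard deviation is less than $1/\sqrt{k-1}$. For every $k\ge1$, the expected relative error is at most $2/\sqrt k$.*

The whole proof is in Sections 2 and 3, and it uses no outside results. To cover both theorems of [1], we prove their tail bound separately in Section 4.

**THEOREM 2.** *For $k\ge1$ and $0<\varepsilon\le1$, the relative error exceeds $\varepsilon$ with probability less than $2\exp(-k\varepsilon^2/6)$.*

Szegedy also proved a bound that adapts to the weights. *Threshold sampling* fixes a number $\theta>0$, keeps the items with $q_i>\theta$, and estimates each of their weights by $\max\{w_i,\theta\}$. Its expected sample size is

$$
\mu(\theta)=\sum_{i\in I}\min\{1,w_i/\theta\},
$$

and its variance is $\sum_i w_i(\theta-w_i)_+$. It minimizes the sum of the item variances among unbiased schemes of that expected size [3]. In Section 5 we reprove that one extra sample is enough for priority sampling to match it.

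**THEOREM 3 (Szegedy [5]).** *For $n$ positive weights and $2\le k<n$, let $\theta$ satisfy $\mu(\theta)=k-1$. Then a priority sample of size $k$ has*

$$
\mathsf{Var}[\widehat W]\le\sum_{i\in I}w_i(\theta-w_i)_+ .
$$

### 1.3 Earlier Proofs

#### 1.3.1 Summing Tail Bounds

Alon et al. [1] apply Chernoff bounds to the number of priorities above a fixed level. They then split the possible errors into three ranges, two of which are subdivided into dyadic intervals, and add up the contributions. This gives Theorem 1 up to a constant factor.

#### 1.3.2 Computing the Variance

Szegedy [5] writes the variance as an explicit integral. Several pages of calculation lead to the sharp constant and to Theorem 3.

#### 1.3.3 Bounding the Expected Threshold

The closest work is that of Daliri, Freire, Musco, Santos and Zhang [2]. In our notation, their proof of the sharp bound has four steps.

- (a) Show that the $\widehat w_i$ are unbiased and uncorrelated.
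- (b) Let $\tau_i$ be the $k$th highest priority in $I\setminus\{i\}$. Compute the second moment of $\widehat w_i$ given $\tau_i$, and deduce $\mathsf{Var}[\widehat w_i]\le w_i\mathsf E[\tau_i]$.
- (c) Deduce $\mathsf E[\tau]\le W/k$ from $\widehat W\ge k\tau$.
- (d) Apply (c) to a second experiment, a sample of size $k-1$ from $I\setminus\{i\}$, to bound $\mathsf E[\tau_i]$.

They point out that their approach does not recover Theorem 3 [2, Appendix B].

### 1.4 What Is New and What Is Borrowed

Our proof of Theorem 1 keeps step (a). It replaces steps (b)–(d), which make up the main analysis of [2], by the deterministic inequality (2) below. After (a), the argument makes no further use of the distribution of the priorities, and it considers no other set of items or sample size.

Step (a) is the product formula of [3]. We prove it by their conditioning argument, in the form without case distinctions used by Ting [6] and in [2, Appendix A]. The observation that every sampled estimate is at least $\tau$ is also the basis of step (c). Section 4 is a condensed version of the argument in [1], and we claim no new idea for it.

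For Theorem 3, we borrow from [2] the idea of using the unbiasedness of a smaller sample. We combine it with an identity that we have not seen stated before: for $k\ge2$, the variance equals the expected sum of the squared priorities of the unsampled items.

## 2. PRODUCTS OF ESTIMATES

We first show that for every $J\subseteq I$ with $1\le|J|\le k$,

$$
\mathsf E\Big[\prod_{i\in J}\widehat w_i\Big]=\prod_{i\in J}w_i. \tag{1}
$$

Fix the priorities outside $J$, and let $t$ be the $(k+1-|J|)$th highest of them. If every item of $J$ has priority above $t$, then exactly $k$ priorities exceed $t$, so $J\subseteq S$ and $\tau=t$. Otherwise $J\not\subseteq S$, since a sample containing $J$ would also have to contain $k+1-|J|$ outside items. In both cases,

$$
\prod_{i\in J}\widehat w_i=\prod_{i\in J}\big(\max\{w_i,t\}\cdot\mathbf 1[q_i>t]\big).
$$

The factors on the right are independent, and factor $i$ has mean $\max\{w_i,t\}\min\{1,w_i/t\}=w_i$. This proves (1).

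We need only $|J|\le2$: the estimates are unbiased for $k\ge1$ and uncorrelated for $k\ge2$.

## 3. THE RELATIVE STANDARD DEVIATION

Let $k\ge2$. If $i$ and $j$ are both sampled, then

$$
\widehat w_i-w_i\;\le\;\tau\;\le\;\widehat w_j .
$$

Averaging over the $k-1$ sampled items $j\ne i$ and multiplying by $\widehat w_i$, we get

$$
\boxed{\;\widehat w_i^{\,2}-w_i\widehat w_i\;\le\;\frac1{k-1}\sum_{j\in I\setminus\{i\}}\widehat w_i\widehat w_j .\;} \tag{2}
$$

This also holds when $i$ is not sampled, as both sides are then zero. By (1), taking expectations in (2) gives

$$
\mathsf{Var}[\widehat w_i]\le\frac{w_i(W-w_i)}{k-1}.
$$

The estimates are uncorrelated, so their variances add:

$$
\mathsf{Var}[\widehat W]\le\frac{W^2-\sum_iw_i^2}{k-1}<\frac{W^2}{k-1}.
$$

This is the first statement of Theorem 1.

### 3.1 The Expected Relative Error

By (1), $\mathsf E[\widehat W]=W$. For $k\ge2$, the Cauchy–Schwarz inequality bounds the expected relative error by the relative standard deviation, and $1/\sqrt{k-1}\le2/\sqrt k$. For $k=1$, we have $\mathsf E|\widehat W-W|\le\mathsf E[\widehat W]+W=2W$. Theorem 1 is proved. ∎

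## 4. THE ERROR PROBABILITY

We turn to Theorem 2. We use the Chernoff bounds [4, Theorems 4.4 and 4.5]: if $X$ is a sum of independent 0/1 variables and $\mathsf E[X]=m$, then

$$
\begin{aligned}
\Pr[X\ge(1+\varepsilon)m]&\le e^{-m\varepsilon^2/3}&&(0<\varepsilon\le1),\\
\Pr[X\le(1-\varepsilon)m]&\le e^{-m\varepsilon^2/2}&&(0<\varepsilon<1).
\end{aligned}
$$

For fixed $t>0$, the number $N(t)$ of priorities above $t$ is such a sum, with mean $\mu(t)$. The function $\mu$ is continuous and non-increasing, and its range is $(0,n]$.

Since $q_i>w_i$, every item heavier than $\tau$ is sampled. Hence, as observed in [1],

$$
\widehat W=k\tau+\sum_{i\in I}(w_i-\tau)_+ . \tag{3}
$$

Now $\tau\mu(\tau)=\sum_i\min\{w_i,\tau\}\le W$, and (3) gives $\widehat W-W=\tau(k-\mu(\tau))$. Therefore

$$
\frac{|\widehat W-W|}{W}\le\left|\frac{k}{\mu(\tau)}-1\right| .
$$

A relative error above $\varepsilon$ thus forces one of two events.

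*Overestimates:* $(1+\varepsilon)\mu(\tau)<k$. Choose $t$ with $(1+\varepsilon)\mu(t)=k$. The event implies $\tau>t$, and hence $N(t)>k$. Since $\mu(t)\ge k/2$, its probability is at most $e^{-k\varepsilon^2/6}$.

*Underestimates:* $(1-\varepsilon)\mu(\tau)>k$. This is impossible unless $(1-\varepsilon)n>k$, in which case we can choose $t$ with $(1-\varepsilon)\mu(t)=k$. The event implies $\tau<t$, and hence $N(t)\le k$. Since $\mu(t)\ge k$, its probability is at most $e^{-k\varepsilon^2/2}$.

Adding the two probabilities proves Theorem 2. ∎

## 5. EXTENSIONS

In this section $k\ge2$. We derive an exact expression for the variance and use it to prove Theorem 3.

### 5.1 The Variance and the Unsampled Priorities

Let $\tau_i$ be the $k$th highest priority in $I\setminus\{i\}$. We claim that

$$
\mathsf{Var}[\widehat W]=\sum_{i\in I}w_i\,\mathsf E\big[(\tau_i-w_i)_+\big]=\mathsf E\Big[\sum_{i\in I\setminus S}q_i^2\Big]. \tag{4}
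$$

The first equality is from [3]. To prove both, fix all priorities except $q_i$. By Section 2 with $J=\{i\}$, item $i$ is sampled exactly when $q_i>\tau_i$, and its estimate is then $\max\{w_i,\tau_i\}$. So $\widehat w_i$ has conditional second moment

$$
w_i\max\{w_i,\tau_i\}=w_i^2+w_i(\tau_i-w_i)_+ .
$$

The first equality follows, since the estimates are unbiased and uncorrelated. Next, $q_i$ has density $w_i/x^2$ on $(w_i,\infty)$. Hence $q_i^2\,\mathbf 1[i\notin S]$ has conditional mean

$$
\int_{w_i}^{\max\{w_i,\tau_i\}}x^2\,\frac{w_i}{x^2}\,dx=w_i(\tau_i-w_i)_+ ,
$$

which gives the second equality.

### 5.2 Matching Threshold Sampling

Let $\mu(\theta)=k-1$. We first remove the heavy items. Put $H=\{i:w_i>\theta\}$, $L=I\setminus H$ and $k'=k-|H|$. Then $|L|>k'$ and

$$
\sum_{i\in L}w_i/\theta=k'-1. \tag{5}
$$

The set $L$ is non-empty because $|H|\le\mu(\theta)<n$, so (5) shows that $k'\ge2$.

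Let $S'$ be the priority sample of size $k'$ from $L$, taken with the same priorities. Both $S$ and $H\cup S'$ have $k$ items, and $S$ has the highest priorities. Thus

$$
\sum_{i\in I\setminus S}q_i^2\le\sum_{i\in L\setminus S'}q_i^2 .
$$

By (4), passing from $(I,k)$ to $(L,k')$ cannot decrease the variance. By (5), the same $\theta$ satisfies the hypothesis of Theorem 3 for $(L,k')$. The bound to be proved is also unchanged, since heavy items contribute zero to it. We may therefore assume that $w_i\le\theta$ for all $i$, so that $W=(k-1)\theta$.

Now let $\sigma$ and $\widehat W'$ be the threshold and the estimated total for the sample of size $k-1$ from $I$, again with the same priorities. As $\sigma$ is the $k$th highest priority in $I$, we have $\tau_i\le\sigma$ for every $i$. Hence

$$
\begin{aligned}
\sum_i w_i\max\{w_i,\tau_i\}
&\le W\sigma+\sum_i w_i(w_i-\sigma)_+\\
&\le\theta\Big((k-1)\sigma+\sum_i(w_i-\sigma)_+\Big)=\theta\,\widehat W',
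\end{aligned}
$$

where the last step is (3) for sample size $k-1$. By (4), the left side has mean $\mathsf{Var}[\widehat W]+\sum_iw_i^2$. By (1), the right side has mean $\theta W$. It follows that

$$
\mathsf{Var}[\widehat W]\le\sum_iw_i(\theta-w_i),
$$

which proves Theorem 3. ∎

## 6. CONCLUDING REMARKS

The standard deviation bound in Theorem 1 is tight, as noted in [1], and this too can be read off from (1). For unit weights, $\widehat W=k\tau$ and $\sum_{i\ne j}\widehat w_i\widehat w_j=k(k-1)\tau^2$. For $k\ge2$ the latter sum has mean $n(n-1)$. So $\mathsf{Var}[\widehat W]=n(n-k)/(k-1)$, and the relative standard deviation tends to $1/\sqrt{k-1}$ as $n\to\infty$.

Section 3 uses little about how the sample is drawn. The same lines give $\mathsf{Var}[\widehat W]<W^2/(k-1)$ for any scheme that samples exactly $k\ge2$ items, gives the other items estimate zero, and meets two conditions:

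- The estimates are non-negative and unbiased, with non-positive covariances.
- Any two distinct sampled items satisfy $\widehat w_i-w_i\le\widehat w_j$.
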